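# THE RANGE OF RADII OVER WHICH STRONG ADAPTATION IS POSSIBLE

Claude

*Autonomous unpublished manuscript*

A linear functional is estimated in white noise over multiples $M\mathcal F$ of a convex symmetric class, $M_1\le M\le M_2$. Strong adaptation means attaining the linear minimax risk for each $M$, up to an error negligible against the squared bias of the minimax linear estimator. Suppose that this squared bias varies regularly in the sample size with index $-r<0$. Then strong adaptation requires $M_2/M_1\le\exp\{2/(1+\tan\frac12)\}=3.645\ldots$, and this condition is also sufficient exactly when $r=2$. If $r\le1$, it requires $M_2/M_1<3$. In the density problem where Low excluded ratios above 3.1, the critical ratio lies between 1.25 and 2.2.

## 1. Strong adaptation to a radius

Write $SY(M)$ for the densities on $[-\frac12,\frac12]$ with $f(0)\le1$ and $|f(x)-f(0)|\le M|x|$. From $n$ independent observations, the best linear estimator of $f(0)$ has maximum mean squared error asymptotic to $3^{-1/3}(M/n)^{2/3}$ [Sacks and Ylvisaker (1981)]. Low (1992) called a sequence of estimators strongly adaptive if it does as well for every $M\in[M_1,M_2]$. He deduced from Sacks and Strawderman (1982) that such sequences exist when $M_2/M_1$ is close to 1, and he proved that none exists when $M_2/M_1>3.1$.

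There is thus a critical ratio, and we ask how large it can be in other problems. One might expect it to grow without bound with the smoothness, because the risk then depends less and less on $M$. Under the regularity condition (1.2) below, it is in fact bounded by an absolute constant, and the best constant can be found exactly.

Let $\mathcal F=-\mathcal F$ be a convex subset of a real vector space, $L$ a linear functional and $K$ a linear map into a separable Hilbert space. We estimate $Lf$ from
$$Y=Kf+n^{-1/2}W,\qquad f\in M\mathcal F,$$
where $W$ is standard Gaussian white noise. Put
$$b(k)=\sup_{f\in\mathcal F}|Lf-\langle k,Kf\rangle|,\qquad \rho(t)=\min_k\{\|k\|^2+t^2b(k)^2\},\tag{1.1}$$
and assume that $\rho$ is finite. The criterion in (1.1) is strictly convex, coercive and lower semicontinuous, so it has a unique minimizer $k_t$. Let $B(t)=t\,b(k_t)$. The minimax linear estimator over $M\mathcal F$ has maximum risk $\rho(M\sqrt n)/n$ and maximum squared bias $B(M\sqrt n)^2/n$.

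DEFINITION. The problem has *exponent* $r$ if $B>0$ and
$$\lim_{t\to\infty}B(xt)/B(t)=x^{1-r}\qquad\text{for all }x>0.\tag{1.2}$$

The squared bias is then $n^{-r}$ times a slowly varying factor. Only $0\le r\le2$ can occur (Remark 1).

The function $\rho$ is concave in $t^2$, with supergradient $b(k_t)^2$. Hence, for $0<r<1$, condition (1.2) holds if and only if the linear minimax risk varies regularly with index $-r$, and then $B^2\sim(1-r)\rho$. This follows from Karamata's theorem and the monotone density theorem [Bingham, Goldie and Teugels (1987)]. So every problem with linear minimax risk asymptotic to $Cn^{-r}$, $0<r<1$, is covered.

Exponents above 1 belong to functionals estimable at the parametric rate. For example, take $K$ to be the identity, $\mathcal F=\{\sum j^{2s}f_j^2\le1\}$ and $Lf=\sum j^{-a}f_j$, with $s>0$ and $s+a>\frac12$. Then
$$B(t)^2=t^2\sum_j\frac{j^{2s-2a}}{(t^2+j^{2s})^2},\qquad r=\min\Big\{2,\ 1+\frac{2a-1}{2s}\Big\}.$$

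DEFINITION. A sequence $\{\delta_n\}$ is *strongly adaptive* on $[M_1,M_2]$, where $M_1>0$, if for each $M$ in this interval
$$n\sup_{f\in M\mathcal F}E_f(\delta_n-Lf)^2\le\rho(M\sqrt n)+o\big(B(M\sqrt n)^2\big).\tag{1.3}$$

For $0<r<1$ this is Low's criterion. For $r\ge1$ the radius does not affect the leading term of the risk, and (1.3) compares risks at the order where it does.

Work on adaptation has mostly concerned classes with different rates. Lepskii (1990), Brown and Low (1996) and Cai and Low (2005) find the order of the loss, and Klemelä and Tsybakov (2001) find leading constants when the loss diverges. These results do not decide (1.3) for a bounded ratio. At a single radius the linear minimax risk is at most 5/4 times the minimax risk [Donoho and Liu (1991), Donoho (1994)]; see Young (2026) for recent lower bounds at a fixed radius. Armstrong, Kline and Sun (2023) compute estimators that adapt to a bound on the bias in a normal model. We know of no improvement on Low's bounds for the critical ratio, and of no earlier exact value in a nontrivial problem.

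The use of the information inequality as a differential inequality comes from Hodges and Lehmann (1951), Brown and Farrell (1990) and Low (1992). Low applies it along a fixed line. Here the direction is chosen afresh at every radius, which gives a local form of the bias–variance bound of Low (1995). The resulting inequality is scale invariant and can be integrated. The estimator that shows sharpness uses the second order method of Levit (1980) and Bickel (1981).

## 2. Main theorem

Write $R=M_2/M_1$ and
$$T_0=\frac2{1+\tan\frac12},\qquad R_0=e^{T_0}=3.645\ldots.$$

THEOREM 1. *Suppose that the problem has exponent $r\in(0,2]$.*

(a) *If $r=2$, a strongly adaptive sequence exists if and only if $R\le R_0$. When $R<R_0$, it can be chosen so that for all large $n$ its maximum risk is below the linear minimax risk for every $M\in[M_1,M_2]$.*

(b) *If $r<2$, no strongly adaptive sequence exists for $R\ge R_0$.*

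(c) *If $r\le1$, none exists for $R\ge3$.*

(d) *For each $R>1$ there is an $r_0>0$, depending only on $R$, such that none exists if $r<r_0$.*

Multiplying by $\sqrt n$, we may take the noise level to be 1 and the classes to be $xt\mathcal F$, where $t=M_1\sqrt n$ and $1\le x\le R$. Write $\nu=1-r$ and $B=B(t)$. Since $\rho(xt)-\rho(t)=\int_1^x2B(yt)^2\,dy/y$, we have, locally uniformly in $x>0$,
$$\rho(xt)=\rho(t)+B^2\{\Lambda(x)+o(1)\},\qquad\Lambda(x)=(x^{2\nu}-1)/\nu.\tag{2.1}$$
Formulas at $\nu=0$ are understood as limits.

Two facts about linear estimators are needed. By convexity of $b$, the function
$$\|k_u+\lambda(k-k_u)\|^2+u^2\{(1-\lambda)b(k_u)+\lambda b(k)\}^2,\qquad0\le\lambda\le1,$$
is least at $\lambda=0$. Differentiating there gives, for all $k$ and $u>0$,
$$\|k\|^2+2uB(u)b(k)\ge\rho(u)+B(u)^2+\|k-k_u\|^2.\tag{2.2}$$
Also, balls are weakly compact, so the minimax theorem gives
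$$\min_{\|k\|\le s}b(k)=\sup_{g\in\mathcal F}\{Lg-s\|Kg\|\}.\tag{2.3}$$

LEMMA 1. *Let $S(\cdot)$ and $e(\cdot)$ be the maximum risk and maximum absolute bias of an estimator $\delta$, as functions of the radius. If $0\le t_1<t_2$, $S(t_2)<\infty$ and $u>0$, then*
$$\frac{e(t_2)-e(t_1)}{t_2-t_1}\ge\frac{\rho(u)+B(u)^2-S(t_2)+e(t_1)^2}{2uB(u)}.$$

PROOF. Take $f\in t_1\mathcal F$ and suppose that $\beta=Lf-E_f\delta\ge0$; the other sign is symmetric. Put
$$v=S(t_2)-\beta^2,\qquad c=\frac{\rho(u)+B(u)^2-v}{2uB(u)}.$$
It suffices to show that $e(t_2)\ge\beta+c(t_2-t_1)$, and we may assume $c>0$.

Let $0<c'<c$. By (2.2) and (2.3), some $g\in\mathcal F$ has $Lg-\sqrt v\,\|Kg\|>c'$. For $0\le s\le t_2-t_1$ the point $f+sg$ lies in $t_2\mathcal F$. By the information inequality, $\beta(s)=L(f+sg)-E_{f+sg}\delta$ satisfies
$$\beta'(s)\ge Lg-\|Kg\|\{S(t_2)-\beta(s)^2\}^{1/2}.$$
This exceeds $c'$ whenever $\beta(s)\ge\beta$, and hence for all such $s$. Let $c'\uparrow c$. □

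For $w\ge0$ define
$$p(w)=\Big(\frac{1-\nu w^2}{r}\Big)_+^{r/(2\nu)}.$$
Then $p>1$ on $[0,1)$, and $wp(w)\le1$ with equality at $w=1$. Define $w_0\in(0,1)$ and $T(r)$ by
$$\int_0^{w_0}p=1,\qquad T(r)=\int_{w_0}^\infty\frac{p(w)\,dw}{1-\nu wp(w)}.\tag{2.4}$$
For $r=2$ we have $p=2/(1+w^2)$, $w_0=\tan\frac12$ and $T(2)=T_0$.

LEMMA 2. *If $0<r\le2$ and a strongly adaptive sequence exists, then $\log R\le T(r)$.*

PROOF. Assume $R>1$. Let $D_n(x)$ be the maximum absolute bias of $\delta_n$ over $xt\mathcal F$, divided by $B$. It is finite and nondecreasing on $[0,R]$. Lemma 1 with $u=Rt$, together with (1.3), gives $D_n'\ge cD_n^2$ almost everywhere for large $n$, with $c>0$ independent of $n$. Thus $D_n(x)\le1/\{c(R-x)\}$.

Therefore $D=\liminf D_n$ is finite and nondecreasing on $[0,R)$. Apply Lemma 1 with $ut$ in place of $u$, and use (1.2), (1.3) and (2.1). For $x<x'<R$ and every $u>0$,
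$$D(x')\ge D(x)+(x'-x)\,\frac{\Lambda(u)+u^{2\nu}-\Lambda(x'\vee1)+D(x)^2}{2u^{1+\nu}}.\tag{2.5}$$
We also have
$$\sup_{u>0}\frac{\Lambda(u)+u^{2\nu}+w^2}{2u^{1+\nu}}\ge\frac1{p(w)}.$$
To see this, take $u=p(w)^{1/r}$ if $p(w)>0$, and let $u\downarrow0$ otherwise.

On $[0,1]$, (2.5) now gives $D'\ge1/p(D)$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative, so $\int_0^{D(1)}p\ge1$. Thus $D(1)\ge w_0$.

On $[1,R)$ put $w(x)=x^{-\nu}D(x)$ and replace $u$ by $xu$. Since $\Lambda(xu)-\Lambda(x)=x^{2\nu}\Lambda(u)$, we obtain
$$xw'(x)\ge1/p(w)-\nu w>0\qquad\text{almost everywhere.}$$
The singular part of $dw$ is nonnegative, so $w$ is increasing. The function $\int_{w_0}^{w(x)}p(z)\{1-\nu zp(z)\}^{-1}dz$ is then nondecreasing, takes values in $[0,T(r)]$ and has derivative at least $1/x$ almost everywhere. Integrate over $[1,R)$. □

LEMMA 3. *$T(r)<\log3$ for $\frac23\le r\le1$, and $T(r)<T_0$ for $1\le r<2$.*

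PROOF. Put $\kappa=r-1$, $s=\int_0^wp$ and $P=\int_0^\infty p$. Regard $q=wp(w)$ as a function of $s$, so that
$$T(r)=\int_1^P\frac{ds}{1+\kappa q}.$$
The beta integral gives, with $z=1/(2|\kappa|)$,
$$P=\sqrt{\pi/2}\;(1+\kappa)^{(1+\kappa)/(2\kappa)}\Big\{\frac{\sqrt z\,\Gamma(z)}{\Gamma(z+\frac12)}\Big\}^{\operatorname{sgn}\kappa}.$$
In particular $P=\sqrt3$ at $\kappa=-\frac13$ and $P=\pi$ at $\kappa=1$. The derivative of $\log\{\Gamma(z+\frac12)/\Gamma(z)\}$ is $\int_0^\infty e^{-zy}(1+e^{-y/2})^{-1}dy$. Hence
$$\frac{d\log P}{d\kappa}=\frac12\int_0^1\frac{y\,dy}{1+\kappa y}+\int_0^\infty e^{-y}\,\frac{\tanh(\kappa y/2)}{2\kappa}\,dy.\tag{2.6}$$

Suppose first that $-\frac13\le\kappa\le0$. Then (2.6) is at most $\frac92\log\frac32-\frac32+\frac14<0.5746$, so
$$P\le\sqrt3\,e^{0.5746(\kappa+1/3)}<1+(1+\kappa)\log3.$$
By convexity the last inequality need only be checked at the endpoints, where it reads $1.7320\ldots<1.7324\ldots$ and $2.0976\ldots<2.0986\ldots$. Since $q\le1$, we get $T(r)\le(P-1)/(1+\kappa)<\log3$.

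Now suppose that $0\le\kappa<1$. Differentiation in $s$ gives
$$q'=\frac{1-w^2}{1+\kappa w^2},\qquad q''=-\Omega q,\qquad\Omega=\frac{2(1+\kappa)}{(1+\kappa w^2)^2p^2}.$$
Here $\Omega$ is increasing, because $d\log\Omega/d(w^2)=(1-\kappa)/(1+\kappa w^2)$.

Write $q=\sin\phi$, where $\phi$ increases from 0 to $\pi$ and equals $\pi/2$ at $s_1=\int_0^1p$. Since $q'(s)^2=\int_{s_1}^s\Omega\,d(1-q^2)$, the quantity $\phi'^2=q'^2/(1-q^2)$ is the mean of $\Omega$ between $s_1$ and $s$ with respect to $|d(q^2)|$. It therefore increases with $s$. So $\phi$ is convex, and $\phi'(0)=1$. It follows that $s_1\le\pi/2$, that $q\ge\sin s$ on $[1,s_1]$, and that $\phi$ lies below its chord on $[s_1,P]$.

Let $\gamma(y)=1/(1+\kappa\sin y)$, and let $\bar\gamma$ be its mean on $[0,\pi]$. These comparisons give
$$T(r)\le\int_1^{s_1}\gamma+(P-s_1)\bar\gamma=\int_1^\pi\gamma-(\pi-P)\bar\gamma+\int_{s_1}^{\pi/2}(\bar\gamma-\gamma).\tag{2.7}$$
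We bound the three terms on the right. Let $\gamma_1$ and $p_1$ denote $\gamma$ and $p$ at $\kappa=1$.

First, $\int_1^\pi\gamma_1=T_0$ and $\gamma-\gamma_1=(1-\kappa)(1-\gamma_1)\gamma$. The functions $1-\gamma_1$ and $\gamma$ are oppositely ordered, and the mean of $\gamma$ on $[1,\pi]$ is at most $\bar\gamma$. By Chebyshev's integral inequality,
$$\int_1^\pi\gamma\le T_0+(1-\kappa)(\pi-1-T_0)\bar\gamma\le T_0+0.849(1-\kappa)\bar\gamma.$$

Second, (2.6) decreases on $[0,1]$ to the value $\frac12\log2$. Thus $P\le\pi2^{-(1-\kappa)/2}$, and by convexity
$$\pi-P\ge\pi(1-2^{-1/2})(1-\kappa)\ge0.920(1-\kappa).$$

Third, for $w\le1$,
$$\log\frac{p_1}{p}=\frac{1-\kappa}2\int_{w^2}^1\frac{(1-y)\,dy}{(1+y)(1+\kappa y)}\le(1-\kappa)(\log2-\tfrac12).$$
Hence $\pi/2-s_1=\int_0^1(p_1-p)\le\frac\pi2(1-\kappa)(\log2-\frac12)$. Moreover $(1+\kappa)\gamma\le2\gamma_1$ and $\int_0^\pi\gamma_1=2$, so $\gamma\ge1/(1+\kappa)\ge\pi\bar\gamma/4$. The last term of (2.7) is therefore at most $0.066(1-\kappa)\bar\gamma$.

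Since $0.849+0.066<0.920$, we conclude that $T(r)<T_0$. □

For small exponents a Bayes bound is more effective. Let $\operatorname{mmse}(\theta)$ be the Bayes risk for estimating a random variable $\theta$ from $\theta+Z$, where $Z$ is an independent standard normal.

LEMMA 4. *Let $0<r<1$ and $a>0$. Suppose that $\theta$ takes finitely many values in $[-Ra,Ra]$ and*
$$\operatorname{mmse}(\theta)>r^r\nu^\nu\,E(a\vee|\theta|)^{2\nu}.\tag{2.8}$$
*Then no strongly adaptive sequence exists.*

PROOF. Consider the modulus of Donoho and Liu (1991),
$$\omega(a)=\sup\{Lg:g\in t\mathcal F,\ \|Kg\|\le a\}.$$
It is finite, concave and nondecreasing. Applying (2.3) with $s$ a supergradient of $\omega$ at $a$ gives a $k$ with $\omega(a)\ge a\|k\|+tb(k)$.

Let $(\sigma,\beta)$ be a finite limit point of $(\|k\|,tb(k))/\sqrt{\rho(t)}$. Since $\rho(ut)/\rho(t)\to u^{2\nu}$, (1.1) gives $\sigma^2+u^2\beta^2\ge u^{2\nu}$ for all $u>0$. Equivalently, $\sigma^{2r}\beta^{2\nu}\ge r^r\nu^\nu$. As $a\sigma+\beta\ge(a\sigma/r)^r(\beta/\nu)^\nu$, it follows that
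$$\liminf\omega(a)^2/\rho(t)\ge a^{2r}/(r^r\nu^\nu).$$

Take $g$ nearly attaining $\omega(a)$, and use the prior $f=\theta g/a$. The data are no more informative than $\theta+Z$, so the Bayes risk is at least $(Lg/a)^2\operatorname{mmse}(\theta)$. Strong adaptation would make it at most $\rho(t)\{E(1\vee|\theta|/a)^{2\nu}+o(1)\}$. This contradicts (2.8). □

PROOF OF THEOREM 1. (a) Necessity is Lemma 2. For sufficiency let $R<R'<R_0$ and consider
$$2\psi'-\psi^2=(1\vee|z|)^{-2}+\varepsilon,\qquad\psi(0)=0.\tag{2.9}$$
For $\varepsilon=0$ the solution is odd, and is given by
$$\psi(z)=\tan\frac z2\quad(0\le z\le1),\qquad\psi(z)=\frac1z\Big(\frac2{T_0-\log z}-1\Big)\quad(1\le z<R_0).$$
So for some $\varepsilon>0$ a solution exists on $[-R',R']$. Extend it to a continuously differentiable function with compact support.

Here $\Lambda(x)=1-x^{-2}$. Let $k^*=k_{Nt}$, where $N\to\infty$ so slowly that (1.2) and (2.1) give
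$$tb(k^*)=o(B),\qquad\|k^*\|^2=\rho(t)+B^2+o(B^2).$$
Put $d=k^*-k_t$. By (2.2) with $u=t$, we have $\|d\|=o(B)$. Consequently
$$2\langle k^*,d\rangle=\|k^*\|^2-\|k_t\|^2+\|d\|^2=2B^2+o(B^2).$$
Define
$$V=\langle d,Y\rangle/B,\qquad\delta=\langle k^*,Y\rangle-B\psi(V).$$
For $f\in xt\mathcal F$, the variable $V$ has variance $o(1)$ and mean $\mu$ with $|\mu|\le x+o(1)$. The first term of $\delta$ has bias $o(B)$. Gaussian integration by parts, (2.9) and (2.1) now give, uniformly in $f$ and in $x\in[1,R]$,
$$E_f(\delta-Lf)^2=\rho(t)+B^2\{1-2\psi'(\mu)+\psi(\mu)^2+o(1)\}\le\rho(xt)-\{\varepsilon+o(1)\}B^2.$$

If $R=R_0$, apply this construction on $[M_1',M_2]$ with $M_1'>M_1$. On $[M_1,M_1']$ the excess risk is at most $\{\Lambda(M_1'/M_1)+o(1)\}B^2$. Letting $M_1'\downarrow M_1$ slowly with $n$ gives (1.3).

(b) and (c). For $r\ge\frac23$ use Lemmas 2 and 3. For $r\le\frac23$ it suffices to exclude $R=3$. Take $\theta=a(\epsilon_1+\epsilon_2+\epsilon_3)$, with independent random signs and $a^2=\tau=r/(3\nu)\le\frac23$.

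Following Weiss and Weinstein (1985), let $\xi=\sum_j\epsilon_je^{-a\epsilon_jZ}$. If $\varphi$ is the standard normal density, then $\varphi(y-\theta)e^{-a\epsilon_j(y-\theta)}$ does not depend on $\epsilon_j$. Hence $E(\xi\mid\theta+Z)=0$, and the Cauchy–Schwarz inequality gives
$$\operatorname{mmse}(\theta)\ge\frac{(E\theta\xi)^2}{E\xi^2}=\frac{3\tau}{2e^\tau-e^{-\tau}}\ge r\Big(1-\frac{0.86\tau^2}{1+3\tau+0.86\tau^2}\Big).$$
The last step uses $r=3\tau/(1+3\tau)$ and $2e^\tau-e^{-\tau}\le1+3\tau+0.86\tau^2$. The Taylor coefficients on the left are positive, so this bound need only be checked at $\tau=\frac23$.

By convexity in $(r-\frac12)^2$, the right side of (2.8) is
$$r\,\frac{3^r+3^\nu}4\le r\{1-(4-2\sqrt3)r\nu\}\le r\Big(1-\frac{1.6\tau}{(1+3\tau)^2}\Big).$$
The convex function $0.86\tau(1+3\tau)^2-1.6(1+3\tau+0.86\tau^2)$ is negative at $0$ and at $\frac23$. So (2.8) holds.

(d) Take $\theta=\sqrt s\,\eta$ and $a=c\sqrt s$, where $s=r/\nu$, the variable $\eta$ is uniform on $\{\pm c,\pm Rc\}$, and $E\eta^2=1$. As $r\to0$, the posterior mean at $y$, divided by $s$, tends to $y$ and is bounded in modulus by $R^2c^2|y|$. Hence
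$$\operatorname{mmse}(\theta)=s-s^2+o(s^2)=r+o(r^2).$$
The right side of (2.8) is $rE|\eta|^{2\nu}=r-r^2E(\eta^2\log\eta^2)+o(r^2)$. Since $E(\eta^2\log\eta^2)>0$, (2.8) holds for small $r$. □

REMARK 1. The function $b(k_u)$ is nonincreasing, so $r\ge0$. Adding (2.2) for $(u,k_{u'})$ and for $(u',k_u)$ shows that $uB(u)$ is nondecreasing, so $r\le2$. The case $r=0$ must be excluded from the theorem. There (2.1) shows that the linear estimator tuned to $M_1$ satisfies (1.3) for every $R$.

REMARK 2. Lemma 2 gives a bound for each exponent. At $r=1$, the limiting exponent for pointwise estimation as the smoothness grows, the bound is $R\le\exp(\sqrt{\pi e/2}-1)<2.91$.

## 3. The value of a density

We return to $n$ independent observations $X_i$ from $f\in SY(M)$. Let
$$A_n(\hat f_n)=\sup_{M_1\le M\le M_2}3^{1/3}(n/M)^{2/3}\sup_{f\in SY(M)}E_f\{\hat f_n-f(0)\}^2.$$
With $M_0=M_2/1.1$, $h=\{3/(nM_0^2)\}^{1/3}$ and $a=(6nh)^{-1/2}$, define
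$$\bar f=\frac{\#\{i:|X_i|\le h\}}{2nh},\qquad U=\frac1{2nha}\sum_{|X_i|\le h}\Big(\frac{2|X_i|}h-1\Big),$$
$$f_n^*=\bar f+a\Big(\frac{U^3}{20}-\frac{9U}8\Big).$$
For comparison, $\bar f-aU$ is the Sacks–Ylvisaker estimator for $M_0$.

THEOREM 2. (a) *If $M_2/M_1\le1.25$, then $\limsup_nA_n(f_n^*)<1$.*

(b) *If $M_2/M_1\ge2.2$, then $\liminf_n\inf_{\hat f_n}A_n(\hat f_n)>1$.*

PROOF. (a) Put $x=M/M_0\in[0.88,1.1]$. In units of $a^2$, the asymptotic linear minimax risk is $6x^{2/3}$. Let
$$G(s)=\frac{f(hs)+f(-hs)-2f(0)}{2M_0h},\qquad y=6\int_0^1(1-s)G,\qquad z=6\int_0^1(2s-1)G.$$
Since $|G(s)|\le xs$,
$$|y|\le x,\qquad|z|\le\tfrac32x,\qquad y+z\le2x,\qquad y\le x-\frac{(x-z)_+^2}{24x}.\tag{3.1}$$
For the last inequality, note that $J=xs-G$ takes values in $[0,2x]$. Thus $x-z\le6\int J$, while $x-y=6\int(1-s)J\ge6(\int J)^2/(4x)$.

Let $v=f(0)$ and $\mu=z/\sqrt2$. The pair $(\{\bar f-f(0)\}/a,\,U)$ has mean $(\sqrt2y+\mu,\mu)$ and covariance $\operatorname{diag}(3v,v)+O(h)$. Its cumulants of order $j\ge3$ are $O((nh)^{1-j/2})$. So the risk of $f_n^*$ divided by $a^2$ is, up to $o(1)$ uniformly in $f$,
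$$3v+\Big\{\sqrt2y+\frac{\mu^3+3v\mu}{20}-\frac\mu8\Big\}^2+v\Big\{\frac{3(\mu^2+v)}{20}-\frac98\Big\}^2+\frac{18\mu^2v^2+6v^3}{400}.$$
Here $|\mu|<1.2$, and the first expression in braces has modulus below 2. The derivative in $v\in[0,1]$ is therefore at least $3-0.72-0.34>0$. At $v=1$ the risk becomes
$$Q(y,z)=\frac{1269}{320}+2y^2+y\,\ell(z)-m(z),$$
where
$$\ell(z)=\frac{z^3+z}{20},\qquad m(z)=\frac{395z^2-20z^4-z^6}{3200}.$$
The function $m$ is increasing in $|z|$ for $|z|\le1.65$. By symmetry assume $y\ge0$. If $z<0$, replacing $z$ by 0 preserves (3.1) and increases $Q$. Two cases remain.

If $z=x+d$ with $0\le d\le x/2$, then $2y^2\le2x^2-3xd$ and $\ell'<\frac12$. Hence $Q(y,z)\le Q(x,x)$.

If $z=x-d$ with $0\le d\le x$, then $2y^2\le2x^2-0.16d^2$ by (3.1). For $s\ge0$,
$$x\ell'(s)-m'(s)\ge0.044(3s^2+1)-0.247s\ge-0.072.$$
Hence $Q(y,z)\le Q(x,x)+0.072d-0.16d^2<Q(x,x)+0.01$.

Finally,
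$$Q(x,x)=(12690+6165x^2+180x^4+x^6)/3200,$$
so $Q(x,x)+0.01-6x^{2/3}$ is convex. It is below $5.502-5.509$ at $x=0.88$ and below $6.390-6.393$ at $x=1.1$. This proves (a).

(b) Now let $h=\{3/(2nM_1^2)\}^{1/3}$ and
$$f_\theta(x)=1-3M_1h+\theta M_1(h-|x|)_++16M_1h(3-\theta h)(|x|-\tfrac14)_+.$$
For $|\theta|\le2.2$ and large $n$, this is a density in $SY((1\vee|\theta|)M_1)$. It has the form $f_0+\theta\Delta_n$, where $\sup|\Delta_n/f_0|\to0$ and $n\int\Delta_n^2/f_0\to1$. The experiments therefore converge to the observation of $\theta+Z$.

Give $\theta$ mass 0.15 at 0, mass 0.3 at each of $\pm1$, and mass 0.125 at each of $\pm2.2$. The prior is finite, so the Bayes risk for $f(0)$ is $(M_1h)^2\{\operatorname{mmse}(\theta)+o(1)\}$. It suffices to show that
$$\operatorname{mmse}(\theta)>\frac{2^{2/3}}3\,(0.75+0.25\cdot2.2^{2/3})=0.6206\ldots.\tag{3.2}$$

We have $\operatorname{mmse}(\theta)=\int I$, where $I=\varphi\,(HH''-H'^2)/H$ and
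$$H(y)=0.15+0.6e^{-1/2}\cosh y+0.25e^{-2.42}\cosh2.2y.$$
Both $H$ and $HH''-H'^2$ are positive combinations of exponentials. For $|c|\le0.6$ we have $\operatorname{Re}H(y+ic)\ge H(y)\cos1.32$, and therefore
$$|I(y+ic)|\le\frac{e^{0.18}}{\cos1.32}\,I(y)<5I(y).$$

We use Theorem 5.1 of Trefethen and Weideman (2014). It concerns a function analytic in $|\operatorname{Im}y|<c_0$ that tends uniformly to zero at infinity and has absolute integrals at most $C$ on horizontal lines. For such a function, the trapezoidal rule with step $\Delta$ has error at most $2C/(e^{2\pi c_0/\Delta}-1)$. With $\Delta=0.4$, the relative error for $I$ is at most $10/(e^{3\pi}-1)<0.001$.

The function $I$ is even and positive. Its values at $0,0.4,\ldots,4$, rounded down, are
$$.1881,\ .1756,\ .1466,\ .1156,\ .0894,\ .0663,\ .0447,\ .0260,\ .0127,\ .0052,\ .0017.$$
Thus $\operatorname{mmse}(\theta)>0.6222/1.001>0.6215$, which proves (3.2). □

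REMARK 3. Low states his theorem for the subclass $W(1,M)$ of densities with a corner at zero. Part (b) holds there too: move the atom at 0 to $1/n$. Inequality (3.2) is also (2.8) for $r=\frac23$, so the bound 2.2 applies to every white noise problem with that exponent.

REMARK 4. The critical ratio has been found exactly only for $r=2$. We do not claim that the bound 3 in Theorem 1, or either bound in Theorem 2, is best possible.
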